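\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ord}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Noiseless Regression Rates for Degenerate Bellman Equations
with Smooth Solutions and Finitely Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithms, how many evaluations of the Hamiltonian a
deterministic algorithm needs to solve a parabolic Bellman equation with finitely
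many controls on the $D$-dimensional torus, if the solution has bounded
derivatives up to an even parabolic order $s\geq4$. The coefficients are bounded
but need not be continuous, and the diffusion may degenerate. An adaptive
algorithm reaches uniform error $\epsilon$ with $\epsilon^{-(D+2)/(s-2)}$
evaluations, up to a power of $\log(1/\epsilon)$. This is the rate of noiseless
regression at smoothness $s-2$, and no deterministic algorithm does better even
for the heat equation. For $s\geq 6$, the bound extends to maxima of finitely many
Hamiltonians with Lipschitz gradient, convex or not, which can be evaluated
separately. In contrast, we prove two lower bounds of order $\epsilon^{-2D/s}$
which also cover randomized algorithms. The first holds for linear transport
equations when the sample points are drawn in advance. The second holds for
first-order Isaacs equations and all algorithms based on values of the
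Hamiltonian. Computations between evaluations are not counted.
\end{abstract}

\section{Introduction}

Least-squares Monte Carlo methods \cite{LS} solve a dynamic programming equation
by a sequence of regressions. Glasserman and Yu \cite{GY} observed that these
regressions can be arranged to be free of noise, and noiseless regression is fast:
a function of $D$ variables with $s$ derivatives can be recovered from $n$ values
with an error of about $n^{-s/D}$, see \cite{KK}. Bender and Schweizer \cite{BS}
made this advantage rigorous for one step of an Euler scheme, including the
derivative weights that appear in probabilistic schemes for fully nonlinear
equations \cite{FTW}. Their RAWBFST algorithm attains any polynomial rate for
sufficiently smooth functions.

The object of interest, however, is the solution of the whole nonlinear equation.
In \cite[Section 3.2]{BS}, the algorithm is iterated to solve the uncertain
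volatility equation, a Bellman equation with two controls. The error propagation
is conjectured there and tested numerically. This raises a question about the
problem itself: {\it can a fully nonlinear equation with a smooth solution be
solved from as few samples as a noiseless regression requires?}

We show that the answer is yes, up to logarithms, for periodic Bellman equations
with finitely many controls, without uniform ellipticity and without any
regularity of the coefficients. If the solution has even parabolic smoothness
$s\geq 4$, then about $\epsilon^{-(D+2)/(s-2)}$ values of the Hamiltonian suffice
for a uniform error $\epsilon$ (Theorem \ref{thm:main}). As many are needed by a
deterministic algorithm for the heat equation with an unknown source term.

Two features of this result cannot be dropped when $D\geq 3$ and $s>4D/(D-2)$.
First, the sample points have to be chosen adaptively. A method that draws them
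in advance needs at least $\epsilon^{-2D/s}$ points, up to a constant, already for
linear equations. Second, the maximum over controls cannot be replaced by a
max-min: for Isaacs equations, the same lower bound holds for every adaptive
randomized algorithm that evaluates the Hamiltonian (Theorem \ref{thm:lower}).
For large $D$ and $s$, either change thus costs about half of the convergence
rate. Our upper bounds concern the number of samples, not the running time.

The algorithm maintains the set of all smooth functions that are consistent with
the samples. It compares such a candidate with a trial function and samples the
equation where their difference is maximal. By the maximum principle, either the
candidate is a strict supersolution at this point, or the trial function is not a
supersolution. The analysis has two ingredients, one for each outcome.

The first ingredient bounds the number of eliminated candidates. With $A$
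controls, each sample confines the local Taylor coefficients of the solution to a
union of $A$ thin slabs. For one slab, the resulting bound is the familiar one for
the eluder dimension of linear functions \cite{RVR}. The idea of testing whether
{\it some} control has zero residual comes from the TensorPlan algorithm of Weisz
et al.\ \cite{W}, which multiplies the residuals. Its cost is polynomial in the
number of basis functions with a degree that grows with $A$, which would destroy
the rate here. We argue cell by cell and separate the controls by a Ramsey-type
theorem of Alon et al.\ \cite{APPRS}. In this way, $A$ affects only the constant
and the logarithm.

The second ingredient is the choice of trial functions. Supersolutions of a
Bellman equation form a convex set, a fact that underlies the linear programming
approach \cite{dFVR}. The center-of-gravity method \cite{Le,Ne} therefore
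applies, but it controls only one average of the solution at a time. To obtain a
uniform bound, we merge the lowest candidates at many points into one
supersolution by a soft minimum. This increases the smoothness norm by only a
power of a logarithm.

To our knowledge, earlier high-order error bounds require additional structure.
They are available for smooth problems whose linearized scheme is stable
\cite{St}, for degenerate linear equations with smooth coefficients \cite{GK},
and for uniformly elliptic or parabolic Bellman and Isaacs equations under the
Cordes condition \cite{SS,KS,BCDN}. The filtered schemes of \cite{BPR} allow for
degenerate Bellman equations, but their high order is proved for the consistency
error only. Sharp complexity bounds are known for linear elliptic equations with
smooth coefficients \cite{He} and for discrete-time control with Lipschitz data
\cite{CT}. In reinforcement learning, Maran et al.\ \cite{MMPR} obtain the rate of
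noisy regression when the Bellman operator maps all smooth functions to smooth
functions. Here, only the solution is assumed to be smooth in time and space.

Section \ref{sec:alg} presents the algorithm and the results. Section
\ref{sec:slabs} contains the combinatorial building block. The main theorem is
proved in Section \ref{sec:proof}, and the complementary bounds in Section
\ref{sec:lower}.

\subsection*{Notation}

Let $\T^D=\R^D/\mathbb{Z}^D$ and $\Omega=[0,1]\times\T^D$, with points $z=(t,x)$.
The parabolic order of $\partial^\beta=\partial_t^{\beta_0}
\partial_{x_1}^{\beta_1}\cdots\partial_{x_D}^{\beta_D}$ is
$\ord\beta=2\beta_0+\beta_1+\cdots+\beta_D$. Throughout, $s\geq4$ is an even
integer. We write $B_R$ for the set of functions on $\Omega$ whose derivatives of
order $0\leq\ord\beta\leq s$ exist, are continuous, and are bounded in absolute
value by $R$. Let $\J$ be the Euclidean space of triples $\xi=(r,p,M)$ with
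$r\in\R$, $p\in\R^D$ and $M$ a symmetric $D\times D$ matrix. We put
$$
jw=(w,\nabla w,\nabla^2w),\qquad Jw=(\partial_tw,jw),
$$
where $\nabla$ acts on $x$. The Euclidean norm is $|\cdot|$. Constants $c,C>0$
may change from line to line. Outside Section \ref{sec:slabs}, they depend only on
$D$, $s$, and the parameters $A$ and $\Lambda$ introduced below.

\section{Adaptive sampling: Algorithm, complexity results, and discussion}
\label{sec:alg}

\subsection{Setting of the problem}

We consider the terminal value problem
\begin{equation}\label{eq:pde}
\partial_tu(z)+F(z,ju(z))=0\quad\text{for all }z\in[0,1)\times\T^D,
\qquad u(1,\cdot)=g.
\end{equation}
Fix $A\in\N$ and $\Lambda\geq\sqrt D$. Let $\Sigma$ be the compact convex set of
all $\sigma\in\J$ with $|\sigma|\leq\Lambda$ whose matrix component is positive
semidefinite.

\begin{ass}\label{ass}
Problem \eqref{eq:pde} has a solution $u\in B_1$, and
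$F=\max_{1\leq\alpha\leq A}F_\alpha$. For all $z$ and $\alpha$, the function
$F_\alpha(z,\cdot)$ is differentiable on $\J$, and its gradient is
$\Lambda$-Lipschitz with values in $\Sigma$.
\end{ass}

Nothing is assumed about the dependence of $F_\alpha$ on $z$. We call
\eqref{eq:pde} a {\it Bellman equation} if all $F_\alpha(z,\cdot)$ are affine,
that is,
$$
F(z,r,p,M)=\max_{1\leq\alpha\leq A}
\big\{\tr(a_\alpha(z)M)+b_\alpha(z)\cdot p+c_\alpha(z)r+f_\alpha(z)\big\}.
$$
Non-affine $F_\alpha$ arise, for example, when a control from a compact convex set
enters the coefficients affinely and has a strongly convex cost. They need not be
convex in general.

An {\it evaluation} returns one number, $F(z,\xi)$ or $g(x)$, at an argument
chosen by the algorithm. The choice may depend on all earlier answers. An
algorithm has {\it error $\epsilon$} on a class of problems if its output $\hat u$
satisfies $\|\hat u-u\|_\infty\leq\epsilon$ for each of them. For a randomized
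algorithm, we require this with probability at least $2/3$ for each problem, and
we count the maximal number of evaluations. An algorithm has a {\it fixed design}
of size $n$ if it selects $n$ points $z$, possibly at random, before receiving any
answer, and evaluates $F(z,\cdot)$ only at these points.

\subsection{The algorithm and its convergence behavior}

The algorithm runs in passes. A pass starts from $v_0\in B_1$ with
$\|u-v_0\|_\infty\leq\epsilon\leq 1$ and halves this bound. Its parameters are
\begin{equation}\label{eq:par}
\lambda=\Lambda+1,\qquad \delta=\frac{\epsilon}{16},\qquad
\eta=\frac{e^{-\lambda}\delta}{32},\qquad L=\log(e/\epsilon).
\end{equation}
Call an affine function $\ell$ of $(q,\xi)\in\R\times\J$ {\it admissible at}
$z=(t,x)$ if its linear part is
$$
-q-\sigma\cdot\xi\ \text{ for some }\sigma\in\Sigma\quad\text{if }t<1,
\qquad\quad r\quad\text{if }t=1.
$$
In both cases the linear part has norm at most $\lambda$. A {\it local model} at
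$z$ consists of admissible functions $\ell_{z,1},\ldots,\ell_{z,A}$ whose residual
$$
\Res_z[w]=\min_\alpha\ell_{z,\alpha}(Jw(z))
$$
satisfies $|\Res_z[u]|\leq\eta$. Lemmas \ref{lem:affine} and \ref{lem:smooth}
construct local models from a bounded number of evaluations. If $\max(w-v)>0$, a
{\it touching point} of $(w,v)$ is a maximizer of $e^{\lambda t}(w-v)$ over
$\Omega$. It can be found without any evaluation.

\begin{alg}\label{alg}
{\it Input:} $\epsilon\in(0,1]$ and $v_0\in B_1$ with
$\|u-v_0\|_\infty\leq\epsilon$.
\begin{itemize}
\item Step 1: Grid and local coordinates.

Choose $\Gamma\subset\Omega$ with $\#\Gamma\leq C\epsilon^{-(D+1)}$ such that each
$z\in\Omega$ has a $z'\in\Gamma$ with $|w(z)-w(z')|\leq\epsilon/8$ for all
$w\in B_1$. Let $R=C_*L^{s-1}$, with $C_*\geq1$ from Lemma \ref{lem:softmin}.

Let $h=1/\lceil C_0(R/\eta)^{1/(s-2)}\rceil$, with $C_0$ as specified after Lemma
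\ref{lem:taylor}. Partition $\Omega$ into $K=h^{-(D+2)}$ cells of length $h^2$ in
time and $h$ in each space direction. For a cell $Q$, let $\pi_Qw\in\R^m$ list
the derivatives of order $\ord\beta<s-2$ of all components of $Jw$ at a fixed
corner of $Q$. Here $m$ depends only on $D$ and $s$. Put
$$
\pi w=(\pi_Qw)_Q\in\R^{mK},\qquad Y=[-\eta/C_0,\eta/C_0]^{mK}.
$$
For $z\in Q$ and $y\in\R^{mK}$, let $E_zy\in\R\times\J$ be the value at $z$ of the
Taylor polynomials given by the block $y_Q$.

\item Step 2: Candidates.

At every moment, $S$ denotes the set of all $w\in B_1$ with
$\|w-v_0\|_\infty\leq\epsilon$ and $|\Res_z[w]|\leq\eta$ for all local models
obtained so far in this pass.

\item Step 3: Subroutine for testing a trial function $v\in B_R$.

If $w\leq v+\delta$ on $\Omega$ for all $w\in S$, {\it accept} $v$. Otherwise,
choose $w\in S$ with $\max(w-v)>\delta$, and obtain a local model at a touching
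point $z$ of $(w,v)$. If $\ell_{z,\alpha}(Jv(z))<-16\eta$ for some $\alpha$,
{\it reject} $v$ and report $(z,\ell_{z,\alpha})$. If there is no such $\alpha$,
call this sample {\it eliminating} and repeat Step 3 with the updated set $S$.

\item Step 4: Rounds of central cuts.

Let $\Gamma'$ be the set of $z\in\Gamma$ at which the width
$W(z)=\sup_{w\in S}w(z)-\inf_{w\in S}w(z)$ exceeds $4\delta$. If $\Gamma'$ is
empty, go to Step 5. Otherwise, let $\Psi(y)$ be the average over $z\in\Gamma'$ of
the $r$-component of $E_zy$, and put $P_1=\pi(B_R)+Y$. For
$$
i=1,\ldots,n_0:=\lceil 3mK\log(1+C_0R/\eta)\rceil,
$$
let $y_i$ be the center of gravity of $P_i$, choose $v_i\in B_R$ with
$y_i\in\pi v_i+Y$, test $v_i$, and set
$$
P_{i+1}=\begin{cases}
\{y\in P_i:\ \ell(E_zy)\geq\ell(E_zy_i)\},&\text{if $(z,\ell)$ is reported},\\
\{y\in P_i:\ \Psi(y)\leq\Psi(y_i)\},&\text{if $v_i$ is accepted}.
\end{cases}
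$$
This completes one round. Repeat Step 4.

\item Step 5: Return any element of $S$.
\end{itemize}
\end{alg}

All choices are made according to some fixed rule. Iterating the algorithm gives
our main result.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass} and one of the following conditions:
\begin{itemize}
\item[(i)] \eqref{eq:pde} is a Bellman equation;
\item[(ii)] $s\geq6$, and each $F_\alpha$ can be evaluated separately, at the cost
of one evaluation.
\end{itemize}
Then, for every $\epsilon\in(0,1]$, there is a deterministic algorithm with error
$\epsilon$ which uses at most
$$
C\,\epsilon^{-\frac{D+2}{s-2}}\,\big(\log(e/\epsilon)\big)^{C}
$$
evaluations. The constant $C$ depends only on $D$, $s$, $A$ and $\Lambda$.
\end{thm}

The next theorem shows that the exponent is sharp and explains the form of the
hypotheses. Each class consists of problems \eqref{eq:pde} with $g=0$ that have a
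solution in $B_1$. The first two classes contain only Bellman equations with one
control.

\begin{thm}\label{thm:lower}
The following holds for all sufficiently small $\epsilon>0$.
\begin{itemize}
\item[(i)] For the heat equations $F=\tr M+f(z)$, error $\epsilon$ requires at
least $c\,\epsilon^{-(D+2)/(s-2)}$ evaluations for deterministic algorithms and at
least $c\,\epsilon^{-(D+2)/s}$ for randomized ones.
\item[(ii)] For the transport equations $F=b(z)\cdot p+f(z)$ with $|b|\leq1$,
every randomized fixed-design algorithm with error $\epsilon$ has a design of size
at least $c\,\epsilon^{-2D/s}$, however often it evaluates $F$ at each design
point.
\item[(iii)] For the Isaacs equations
$$
F=\max\Big\{0,\ \min_{1\leq k\leq2D}\big(b_k\cdot p+f_k(z)\big)\Big\},
$$
where $b_1,\ldots,b_{2D}$ are the signed coordinate vectors, every randomized
algorithm with error $\epsilon$ uses at least $c\,\epsilon^{-2D/s}$ evaluations.
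\end{itemize}
\end{thm}

\subsection{Discussion}

\subsubsection{Scope and limitations}

Recovering a function of parabolic smoothness $s-2$, such as $\nabla^2u$, from its
exact values takes about $\epsilon^{-(D+2)/(s-2)}$ samples. By Theorem
\ref{thm:main}, observing only the equation costs no more, up to logarithms.
By Theorem \ref{thm:lower}(i), randomization can at most replace $s-2$ by $s$.

The search for $w$ in Step 3 is a nonconvex problem, and we do not claim an
efficient implementation. Evaluations are exact real numbers. The power of the
logarithm produced by the proof is large. Finally, as in \cite{BS}, smoothness is
a hypothesis with a known bound. It does not follow from smoothness of the data
when the optimal control switches.

\subsubsection{Comparison to fixed designs and to games}

Regression schemes that sample from reference dynamics chosen independently of
$F$ have a fixed design. This includes the iteration of RAWBFST with Brownian
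reference dynamics. Theorem \ref{thm:lower}(ii) applies to all of them, whatever
the basis functions. It is a worst-case bound that uses degenerate equations with
rough coefficients, so it does not conflict with the experiments in \cite{BS}.

Adaptive sampling beats the Monte Carlo count $\epsilon^{-2}$ as soon as
$s>D/2+3$. With a fixed design, or for games, this is impossible unless $s>D$. For
$D=s=10$, for instance, the exponents are $3/2$ and at least $2$. The exponent
$2D/s$ is correct up to an additive $4/s$ for first-order equations:

\begin{prop}\label{prop:first}
Consider all problems \eqref{eq:pde} with a solution in $B_1$ for which $F$ does
not depend on $M$ and is $\Lambda$-Lipschitz in $(r,p)$. For $\epsilon\in(0,1]$, a
deterministic fixed-design algorithm attains error $\epsilon$ with at most
$C\epsilon^{-(2D+4)/s}$ evaluations.
\end{prop}

\section{Elimination by unions of slabs}\label{sec:slabs}

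The following proposition will bound the number of eliminating samples in one
cell. The margin in its hypothesis is a constant multiple of $\tau$, whatever the
value of $A$.

\begin{prop}\label{prop:slabs}
Let $B\geq1\geq\tau>0$. Let $y_1,\ldots,y_n\in\R^m$ have norm at most $B$, and let
$\ell_{i,\alpha}$, $i\leq n$, $\alpha\leq A$, be affine functions on $\R^m$ whose
linear parts have norm at most $B$. Suppose that
$$
\min_\alpha|\ell_{i,\alpha}(y_i)|>7\tau\quad\text{for all }i,\qquad
\min_\alpha|\ell_{i,\alpha}(y_k)|\leq\tau\quad\text{for all }i<k.
$$
Then $n\leq C(\log(eB/\tau))^C$, where $C$ depends only on $m$ and $A$.
\end{prop}

We use the following result of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir.

\begin{thm}[\cite{APPRS}]\label{thm:APPRS}
For each $d$ there is $c_d\in(0,1)$ with the following property. Any finite
multisets $U,V$ of vectors in $\R^d$ contain sub-multisets $U',V'$ with
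$\#U'\geq c_d\,\#U$ and $\#V'\geq c_d\,\#V$ such that either $u\cdot v\geq0$ on
all of $U'\times V'$, or $u\cdot v<0$ on all of $U'\times V'$.
\end{thm}

\begin{proof}[Proof of Proposition \ref{prop:slabs}]
Say that a pair $i<k$ has color $\alpha$ if $|\ell_{i,\alpha}(y_k)|\leq\tau$.
Every pair has at least one color. For a nonempty index set $I$, let
$\omega_\alpha(I)\geq1$ be the largest size of a subset of $I$ all of whose pairs
have color $\alpha$.

We first bound $\omega_\alpha$. Relabel such a subset as $1,\ldots,q$, keeping its
order. For $i<q$, let $a_i$ be the linear part of $\ell_{i,\alpha}$ and put
$\zeta_i=y_i-y_q$. Then
$$
|a_i\cdot\zeta_i|>6\tau,\qquad |a_i\cdot\zeta_k|\leq2\tau\quad(i<k<q).
$$
The convex sets
$$
V_k=\{\zeta:\ |\zeta|\leq2B,\ |a_i\cdot\zeta|\leq2\tau\text{ for all }i<k\},
\qquad k=1,\ldots,q,
$$
decrease, and $\zeta_k\in V_k$ for $k<q$. Hence $\frac12(\zeta_k+V_{k+1})$ is
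contained in $V_k$. It is disjoint from $V_{k+1}$, since $|a_k\cdot\zeta|>2\tau$
on it. Therefore $\vol V_k\geq(1+2^{-m})\vol V_{k+1}$. As $V_q$ contains the ball
of radius $2\tau/B$, we obtain $(1+2^{-m})^{q-1}\leq(B^2/\tau)^m$. Thus
\begin{equation}\label{eq:omega}
\omega_\alpha(I)\leq C\log(eB/\tau).
\end{equation}

Next, let $d=(m+1)^2$ and $c=c_d^A/3$, and define $\nu>0$ by $2c^\nu=1$. We claim
that
\begin{equation}\label{eq:ramsey}
\Phi(I):=\prod_{\alpha=1}^A\omega_\alpha(I)\geq(\#I)^\nu .
\end{equation}
This is clear if $\#I=1$. Otherwise, split $I$ into an initial and a final
segment, each of size at least $\#I/3$. The number
$\tau^2-\ell_{i,\alpha}(y_k)^2$ is the inner product in $\R^d$ of
$(1,y_k)\otimes(1,y_k)$ with a vector that depends only on $(i,\alpha)$. Apply
Theorem \ref{thm:APPRS} successively for $\alpha=1,\ldots,A$. This gives subsets
$I_1,I_2$ of the two segments, each of size at least $c\,\#I$, such that each
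color belongs to all pairs in $I_1\times I_2$ or to none. Some color $\alpha$
belongs to all of them, and then
$\omega_\alpha(I)\geq\omega_\alpha(I_1)+\omega_\alpha(I_2)$. The other factors of
$\Phi$ are monotone in $I$. By induction,
$$
\Phi(I)\geq\Phi(I_1)+\Phi(I_2)\geq2(c\,\#I)^\nu=(\#I)^\nu .
$$
Now \eqref{eq:omega} and \eqref{eq:ramsey} give
$n\leq(C\log(eB/\tau))^{A/\nu}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We begin with two standard estimates and with the maximum principle.

\begin{lem}\label{lem:taylor}
(i) Let $k\geq2$ be even. Suppose that $\phi$ has continuous derivatives up to
parabolic order $k$, bounded by $R$. Then, for $|t-t_0|\leq h^2$ and
$|x-x_0|_\infty\leq h$,
$$
\Big|\phi(z)-\sum_{\ord\beta<k}\frac{\partial^\beta\phi(z_0)}{\beta!}
(z-z_0)^\beta\Big|\leq C_{k,D}\,R\,h^k .
$$
(ii) If $w\in B_2$ and $\|w\|_\infty\leq2\epsilon$ with $\epsilon\leq1$, then
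$\|\partial^\beta w\|_\infty\leq C\epsilon^{1-\ord\beta/s}$ for
$\ord\beta\leq s$.
\end{lem}

\begin{proof}
(i) Expand $\phi(\cdot,x)$ around $t_0$ to degree $k/2-1$. Then expand each
$\partial_t^i\phi(t_0,\cdot)$ around $x_0$ to degree $k-2i-1$. Every remainder is
at most $C_{k,D}Rh^k$.

(ii) The case $\ord\beta=s$ is trivial. Fix $z_0$ and put $H=\epsilon^{1/s}$.
Consider the box formed by $|x-x_0|_\infty\leq H$ and a subinterval of $[0,1]$ of
length $H^2/2$ with endpoint $t_0$. By (i) with $k=s$, the Taylor polynomial of
$w$ at $z_0$ is bounded by $C\epsilon$ on this box. Rescale time by $H^2$ and
space by $H$. The equivalence of norms on a finite-dimensional space gives
$H^{\ord\beta}|\partial^\beta w(z_0)|\leq C\epsilon$.
\end{proof}

Apply (i) with $k=s-2$ to the components of $Jw$. Since $|E_zy|\leq C|y|_\infty$,
we can fix $C_0\geq 1$ in Step 1 so large that
\begin{equation}\label{eq:coord}
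|\ell(Jw(z))-\ell(E_zy)|\leq\eta\qquad
\text{for all }z\in\Omega,\ w\in B_R,\ y\in\pi w+Y,
\end{equation}
whenever $\ell$ is affine with a linear part of norm at most $\lambda$.

\begin{lem}[Touching points]\label{lem:touch}
Let $z$ be a touching point of $(w,v)$, and let $\ell$ be admissible at $z$. Then
$$
\ell(Jw(z))-\ell(Jv(z))\geq e^{-\lambda}\max(w-v).
$$
\end{lem}

\begin{proof}
Put $\phi=w-v$. Since $1\leq e^{\lambda t}\leq e^\lambda$, we have
$\phi(z)\geq e^{-\lambda}\max\phi>0$. This settles the case $t=1$. If $t<1$, then
$\nabla\phi(z)=0$, $\nabla^2\phi(z)\leq0$ and
$\partial_t\phi(z)\leq-\lambda\phi(z)$. The last inequality also holds at $t=0$.
Thus $-\partial_t\phi(z)-\sigma\cdot j\phi(z)\geq(\lambda-\Lambda)\phi(z)=\phi(z)$
for all $\sigma\in\Sigma$.
\end{proof}

The next lemma is the step from averages to the uniform norm.

\begin{lem}[Soft minimum]\label{lem:softmin}
Let $w_1,\ldots,w_N\in B_1$, where $N\leq\#\Gamma$ and
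$\|w_k-v_0\|_\infty\leq\epsilon$ for all $k$. There is a function
$v^*\leq\min_kw_k$ in $B_{C_*L^{s-1}}$ such that
$$
\ell(Jv^*(z))\geq\min_k\ell(Jw_k(z))-\eta
$$
for all $z\in\Omega$ and all $\ell$ admissible at $z$. The constant $C_*$ depends
only on $D$, $s$ and $\Lambda$.
\end{lem}

\begin{proof}
Put $\theta=\eta/(\lambda\log(eN))$, so that $1\leq\epsilon/\theta\leq CL$, and
define
$$
v^*=-\theta\log\sum_ke^{-w_k/\theta},\qquad \rho_k=e^{(v^*-w_k)/\theta}.
$$
The $\rho_k$ are positive and sum to one. In particular $v^*\leq\min_kw_k$. Direct
calculation gives
\begin{align*}
v^*&=\sum_k\rho_kw_k+\theta\sum_k\rho_k\log\rho_k,\qquad
(\partial_tv^*,\nabla v^*)=\sum_k\rho_k(\partial_tw_k,\nabla w_k),\\
\nabla^2v^*&=\sum_k\rho_k\nabla^2w_k
-\frac1\theta\sum_k\rho_k(\nabla w_k-\nabla v^*)(\nabla w_k-\nabla v^*)^\top .
\end{align*}
The entropy term is at most $\theta\log N\leq\eta/\lambda$ in absolute value.
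Subtracting a positive semidefinite matrix from $M$ does not decrease an
admissible $\ell$. Hence $\ell(Jv^*)\geq\sum_k\rho_k\ell(Jw_k)-\eta$.

It remains to bound the derivatives. With $\phi_k=w_k-v_0$ and
$G(y)=\log\sum_ke^{y_k}$, we have
$v^*-v_0=-\theta\,G(-\phi_1/\theta,\ldots,-\phi_N/\theta)$. In particular
$|v^*-v_0|\leq\epsilon+\eta$. The $i$th derivative of $G$ in the directions
$a_1,\ldots,a_i\in\R^N$ is their joint cumulant under a probability measure on
$\{1,\ldots,N\}$. It is therefore bounded by
$C_i|a_1|_\infty\cdots|a_i|_\infty$, with $C_i$ independent of $N$. Let
$0<\ord\beta\leq s$. By the chain rule, $\partial^\beta(v^*-v_0)$ is a sum of at
most $C$ terms, each associated with a decomposition
$\beta=\beta^1+\cdots+\beta^i$ into $i\leq s$ nonzero multi-indices. By Lemma
\ref{lem:taylor}(ii), such a term is bounded by
$$
C\theta^{1-i}\prod_{l=1}^i\max_k\|\partial^{\beta^l}\phi_k\|_\infty
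\leq C(\epsilon/\theta)^{i-1}\epsilon^{1-\ord\beta/s}\leq CL^{s-1}.
$$
Since $v_0\in B_1$, the lemma follows.
\end{proof}

We shall use Gr\"unbaum's inequality \cite{Gr}: a half-space whose boundary passes
through the center of gravity of a bounded convex set with nonempty interior
contains at most the fraction $1-1/e$ of its volume.

\begin{prop}[One pass]\label{prop:pass}
Algorithm \ref{alg} terminates after requesting at most
$C\epsilon^{-(D+2)/(s-2)}L^C$ local models. It returns a function in $B_1$ within
uniform distance $\epsilon/2$ of $u$.
\end{prop}

\begin{proof}
The set $S$ decreases during the pass and always contains $u$.

{\it Eliminating samples.} Fix a cell $Q$. List the eliminating samples of the
whole pass that lie in $Q$ in chronological order, with points $z_i$ and
candidates $w_i$. If $v$ is the trial function at the $i$th of them, then Lemma
\ref{lem:touch} and \eqref{eq:par} give, for every $\alpha$,
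$$
\ell_{z_i,\alpha}(Jw_i(z_i))\geq\ell_{z_i,\alpha}(Jv(z_i))+32\eta\geq16\eta .
$$
For $i<k$, the candidate $w_k$ was chosen from $S$ after the $i$th sample, so
$|\Res_{z_i}[w_k]|\leq\eta$. The affine functions
$\ell_{z_i,\alpha}\circ E_{z_i}$ depend only on the block belonging to $Q$. By
\eqref{eq:coord}, they satisfy the hypotheses of Proposition \ref{prop:slabs} with
the points $\pi_Qw_i$, with $\tau=2\eta$ and with $B\leq C$, because
$15\eta>7\tau$. Hence the pass contains at most $CKL^C$ eliminating samples. In
particular, every test terminates.

{\it One round.} The set $P_1$ is convex and bounded and has nonempty interior.
Each cut is defined by a nonconstant affine function. Indeed, $E_z$ is surjective,
admissible functions are nonconstant, and $\Psi(\pi1)=1$. By induction, each $P_i$
is convex with nonempty interior and contains $y_i$ in its interior. Thus Step 4
is well defined. Since $P_1\subset[-R-\eta/C_0,R+\eta/C_0]^{mK}$ and
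$1-1/e<e^{-1/3}$, Gr\"unbaum's inequality and the choice of $n_0$ yield
\begin{equation}\label{eq:vol}
\vol P_{n_0+1}<\vol Y.
\end{equation}

Let $S$ and $W$ now refer to the end of the round, and let $\Gamma'$ be the set
fixed at its beginning. Write $\langle\phi\rangle_{\Gamma'}$ for the average of
$\phi$ over $\Gamma'$, and put $\underline u=\inf_{w\in S}w$. For each
$z\in\Gamma'$, choose an element of $S$ whose value at $z$ is at most
$\underline u(z)+\eta$. Lemma \ref{lem:softmin} merges these functions into one
function $v^*\in B_R$ with
\begin{equation}\label{eq:vstar}
v^*\leq\underline u+\eta\ \text{ on }\Gamma',\qquad
\Res_z[v^*]\geq-2\eta\ \text{ for all models obtained so far}.
\end{equation}
The cube $\pi v^*+Y$ lies in $P_1$. By \eqref{eq:vol}, it contains a point $y^*$
which belongs to $P_i\setminus P_{i+1}$ for some $i$.

Suppose that $v_i$ was rejected with the report $(z,\ell)$. Then
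\eqref{eq:coord} and \eqref{eq:vstar} give
$$
\ell(E_zy^*)\geq-3\eta>-15\eta>\ell(E_zy_i),
$$
so $y^*\in P_{i+1}$, a contradiction. Hence $v_i$ was accepted and
$\Psi(y_i)<\Psi(y^*)$. Using \eqref{eq:coord} for the $r$-component, we get
$$
\langle v_i\rangle_{\Gamma'}\leq\langle v^*\rangle_{\Gamma'}+2\eta
\leq\langle\underline u\rangle_{\Gamma'}+3\eta .
$$
Acceptance implies $w\leq v_i+\delta$ for all $w\in S$. Consequently
$\langle W\rangle_{\Gamma'}\leq\delta+3\eta\leq2\delta$, and $W>4\delta$ holds on
at most half of $\Gamma'$.

{\it Conclusion.} Widths never increase, so there are at most
$1+\log_2\#\Gamma\leq CL$ rounds. At the end, $W\leq\epsilon/4$ on $\Gamma$. By
the choice of $\Gamma$, any two elements of $S$ then differ by at most
$\epsilon/2$ on $\Omega$, and $u$ is one of them.

Each test requests at most one model that is not eliminating, and each round has
$n_0\leq CKL$ tests. The total number of models is thus at most $CKL^C$. Finally,
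$K\leq C(L^{s-1}/\epsilon)^{(D+2)/(s-2)}$.
\end{proof}

It remains to construct local models. At $t=1$, we evaluate $g(x)$ and take
$\ell_{z,\alpha}=r-g(x)$ for all $\alpha$. At $t<1$, it suffices to find at most
$A$ affine functions $G_\alpha$ on $\J$ with gradients in $\Sigma$ such that
\begin{equation}\label{eq:model}
|\max_\alpha G_\alpha(ju(z))-F(z,ju(z))|\leq\eta .
\end{equation}
We then put $\ell_{z,\alpha}(q,\xi)=-q-G_\alpha(\xi)$, repeating a function if
there are fewer than $A$.

\begin{lem}\label{lem:affine}
For a Bellman equation, \eqref{eq:model} can be achieved with at most $C$
evaluations of $F$, for any $\eta>0$.
\end{lem}

\begin{proof}
Write $F$ for $F(z,\cdot)$, call the $F_\alpha(z,\cdot)$ its pieces, and let
$d=\dim\J$. Given $\xi\in\J$, we first find a piece whose value at $\xi$ is at
least $F(\xi)-\eta/2$. Choose $dA+1$ points within distance $\eta/(4\Lambda)$ of
$\xi$, any $d+1$ of which are affinely independent. Evaluate $F$ at these points
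and at the barycenters of all simplices spanned by $d+1$ of them.

One piece is maximal at $d+1$ of the points. By convexity, the value of $F$ at
their barycenter equals the mean of its values at the vertices. Conversely, take
any simplex with this property. The difference between $F$ and its affine
interpolant is convex, nonpositive on the simplex, and zero at an interior point.
It therefore vanishes on the simplex. The interpolant then agrees with some piece
on a set of positive volume, so it is that piece. Both $F$ and the piece are
$\Lambda$-Lipschitz, which gives the asserted bound at $\xi$.

Let $X\subset\J$ be a cube containing $jw(z)$ for all $w\in B_1$. Start with one
piece, and let $G$ be the maximum of the pieces found so far. For each known
piece, evaluate $F$ at the vertices of the polytope in $X$ on which this piece
equals $G$. There are at most $C$ such vertices. If $F-G\leq\eta$ at all of them,
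then $0\leq F-G\leq\eta$ on $X$, because $F-G$ is convex on each polytope.
Otherwise, the procedure above, applied at a vertex with $F-G>\eta$, finds a new
piece. This happens fewer than $A$ times.
\end{proof}

\begin{lem}\label{lem:smooth}
In case (ii) of Theorem \ref{thm:main}, there is a constant $\epsilon_0\in(0,1]$
with the following properties. In a pass with $\epsilon\leq\epsilon_0$,
\eqref{eq:model} can be achieved with at most $C$ evaluations. Moreover, at most
$C$ evaluations suffice to find $v_0\in B_1$ with
$\|u-v_0\|_\infty\leq\epsilon_0$.
\end{lem}

\begin{proof}
Put $\xi_0=jv_0(z)$. Lemma \ref{lem:taylor}(ii) gives
$|ju(z)-\xi_0|\leq C\epsilon^{1-2/s}$. Forward differences with step $\epsilon$
approximate the gradient of $F_\alpha(z,\cdot)$ at $\xi_0$ within $C\epsilon$.
Projecting onto $\Sigma$ does not increase this error. Let $G_\alpha$ have the
projected gradient and agree with $F_\alpha(z,\cdot)$ at $\xi_0$. As $s\geq6$,
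$$
|G_\alpha(ju(z))-F_\alpha(z,ju(z))|\leq C\epsilon^{2-4/s}\leq C\epsilon^{4/3}.
$$
This is at most $\eta$ if $\epsilon\leq\epsilon_0$ and $\epsilon_0$ is small.

For the second claim, let $\tau=\epsilon_0/(1+2\lambda e^\lambda)$. The functions
$Jw$ with $w\in B_1$ are uniformly bounded and uniformly Lipschitz. Hence $B_1$
contains a finite $\tau$-net for the norm $\sup_\Omega|Jw|$. Define the exact
residual of $w$ as $-\partial_tw-F(z,jw)$ for $t<1$ and as $w-g$ for $t=1$. For
each pair $(w,v)$ in the net with $\max(w-v)>0$, evaluate both exact residuals at
a touching point. Discard every function for which one of its evaluated residuals
exceeds $\lambda\tau$ in absolute value. An element within distance $\tau$ of $u$
is not discarded.

By the mean value theorem,
$F_\alpha(z,jw)-F_\alpha(z,jv)=\sigma_\alpha\cdot(jw-jv)$ with
$\sigma_\alpha\in\Sigma$. Lemma \ref{lem:touch} therefore shows that the exact
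residuals differ by at least $e^{-\lambda}\max(w-v)$ at the touching point. So any
two remaining functions differ by at most $2\lambda e^\lambda\tau$, and each of
them can serve as $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (i), start from $v_0=0$ with error bound $1$ and use Lemma
\ref{lem:affine}. In case (ii), use Lemma \ref{lem:smooth} and start with error
bound $\epsilon_0$. Repeat Algorithm \ref{alg} until the bound is at most
$\epsilon$. The input bounds of the passes exceed $\epsilon$ and form a geometric
sequence. Summing the estimate of Proposition \ref{prop:pass} proves the theorem.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:first}}
\label{sec:lower}

We use the classical technique of hiding a bump function, see \cite{No}. Suppose
that a randomized algorithm has error $\epsilon$. Run it with the same internal
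randomness on two problems whose solutions differ by more than $2\epsilon$. Both
runs succeed with probability at least $1/3$, and then they must have received
different answers. This remains true if the pair of problems is drawn at random,
independently of the algorithm. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] the first problem is fixed, and any given evaluation distinguishes the
two problems with probability at most $\varrho$;
\item[(b)] the algorithm has a fixed design, the terminal conditions agree, and
for any given $z$ the two functions $F(z,\cdot)$ differ with probability at most
$\varrho$.
\end{itemize}
Let $n$ be the number of evaluations in case (a) and the size of the design in
case (b). A union bound over the evaluations of the first run, or over the design,
gives
\begin{equation}\label{eq:needle}
n\geq1/(3\varrho).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
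Fix a nonnegative, nonzero $\psi\in C_c^\infty((0,1)^{D+1})$. For $1/h\in\N$,
partition $\Omega$ into cells as in Step 1, and let $\psi_Q$ be $\psi$ rescaled to
the cell $Q$.

Run a deterministic algorithm with at most $n\geq1$ evaluations on $f=0$, and put
$h=1/\lceil(2n)^{1/(D+2)}\rceil$. At least half of the cells contain no sampled
point in their interior. Let $f=\mu\sum\psi_Q$, summed over these cells and
extended by zero to $t>1$. The algorithm cannot distinguish $f$ from $0$. With the
heat semigroup $P_\tau$, the solution for $f$ is
$$
u(t,\cdot)=\int_0^1P_\tau f(t+\tau,\cdot)\,d\tau .
$$
A spatial derivative of order at most $s$ may be placed on $f$ or on the heat
kernel. Hence such derivatives of $u$ are bounded by
$$
C\mu\int_0^1\min\{h^{-s},\tau^{-s/2}\}\,d\tau\leq C\mu h^{2-s}.
$$
By the equation, any other derivative of order at most $s$ is a combination of
these and of derivatives of $f$ of order at most $s-2$. It obeys the same bound.
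Thus $u\in B_1$ for $\mu=ch^{s-2}$. The spatial mean of $u(0,\cdot)$ equals
$\int_\Omega f\geq c\mu$. Therefore $2\epsilon\geq cn^{-(s-2)/(D+2)}$.

For randomized algorithms, compare $f=0$ with the source term that produces the
solution $ch^s\psi_Q\in B_1$, where $Q$ is a uniformly chosen cell. Take $h$ of
order $\epsilon^{1/s}$ such that this solution exceeds $2\epsilon$ somewhere. Then
(a) holds with $\varrho=h^{D+2}$, and \eqref{eq:needle} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii) and (iii)]
Both parts use a bump that grows slowly out of a point. Let $H<1/2$. Draw $x_*$
uniformly from $\T^D$ and, independently, $\kappa$ uniformly from
$[\kappa_0/2,\kappa_0]$. For $\tau=1-t>0$, put
$$
\zeta=\frac{x-x_*}{H\tau},\qquad
w(t,x)=\kappa H^s\tau^{s+1}(1-|\zeta|^2)_+^{s+1},
$$
where $x-x_*$ is represented in $[-1/2,1/2)^D$. Set $w(1,\cdot)=0$.

The function $\tau^{s+1}(1-|X|^2/\tau^2)_+^{s+1}$ is $s$ times continuously
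differentiable for $\tau>0$, is homogeneous of degree $s+1$, and vanishes for
$|X|\geq\tau$. Its derivatives up to order $s$ are thus $O(\tau)$. Hence
$w\in B_1$ for a small constant $\kappa_0$. We take
$H=(5\epsilon/\kappa_0)^{1/s}$, so that $w(0,x_*)>2\epsilon$. For $|\zeta|<1$,
\begin{equation}\label{eq:bump}
\nabla w=-\mu\zeta,\qquad
-\partial_tw=\tfrac12\mu H(1+|\zeta|^2)\in[0,\mu H],
\end{equation}
where $\mu=\mu_0(1-|\zeta|^2)^s$ and $\mu_0=2(s+1)\kappa H^{s-1}\tau^s$. Both
derivatives vanish for $|\zeta|\geq1$.

(ii) Put
$$
b=-\frac{H(1+|\zeta|^2)}{2|\zeta|^2}\,\zeta\;{\bf 1}_{\{H\leq|\zeta|<1\}},\qquad
f=-\partial_tw\;{\bf 1}_{\{|\zeta|<H\}}.
$$
Then $|b|\leq1$. The Hamiltonian $b\cdot p$ has the solution $0$. By
\eqref{eq:bump}, the Hamiltonian $b\cdot p+f$ has the solution $w$. They differ at
$z$ only if $|x-x_*|<H^2$. So (b) holds with $\varrho=CH^{2D}$, and
\eqref{eq:needle} proves (ii).

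(iii) Compare $F=0$, which belongs to the class with all $f_k=0$, with
$$
F(z,p)=\max\{0,\ -\partial_tw(z)-|p-\nabla w(z)|_\infty\}.
$$
This Hamiltonian has the required form. Its solution is $w$, because
$-\partial_tw\geq0$. Fix $(z,p)$. By \eqref{eq:bump}, $F(z,p)\neq0$ implies
\begin{equation}\label{eq:hit}
|\zeta|<1\quad\text{and}\quad|p+\mu\zeta|\leq\sqrt D\,\mu H .
\end{equation}
The random vector $\zeta$ is independent of $\kappa$ and has density at most $H^D$
on the unit ball. The map $\phi(\zeta)=(1-|\zeta|^2)^s\zeta$ has the identity as
its derivative at zero. So there is a constant $r_0\in(0,1)$ with
$|\phi(\zeta)-\phi(\zeta')|\geq|\zeta-\zeta'|/2$ on the ball of radius $r_0$.

First consider $|\zeta|\leq r_0$, with $\kappa$ fixed. Then \eqref{eq:hit} gives
$|p/\mu_0+\phi(\zeta)|\leq\sqrt DH$. This confines $\zeta$ to a set of diameter at
most $4\sqrt DH$, which has probability at most $CH^{2D}$.

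Now consider $|\zeta|>r_0$. Then $|p+\mu\zeta|\leq\gamma|\mu\zeta|$, where
$\gamma=\sqrt DH/r_0\leq1/2$ for small $\epsilon$. Thus $p\neq0$, and the angle
between $-\zeta$ and $p$ is at most $\arcsin\gamma$. This confines $\zeta$ to a
subset of the unit ball of volume at most $CH^{D-1}$. Moreover,
$|p|/(1+\gamma)\leq\mu|\zeta|\leq|p|/(1-\gamma)$. For fixed $\zeta$, the number
$\mu$ is proportional to $\kappa$, so this event has probability at most $CH$. The
total probability of the second case is again at most $CH^{2D}$.

Hence (a) holds with $\varrho=CH^{2D}$, and \eqref{eq:needle} proves (iii).
\end{proof}

The last proof applies the Lax--Friedrichs scheme \cite{CL} to the equation for
the current error, in the spirit of sequential control variates \cite{GM}.

\begin{proof}[Proof of Proposition \ref{prop:first}]
Let $v_0\in B_1$ with $\|u-v_0\|_\infty\leq\epsilon\leq 1$, and put $\phi=u-v_0$
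and $H=\epsilon^{1/s}$. Then $\partial_t\phi+G(z,\phi,\nabla\phi)=0$, where
$$
G(z,r,p)=\partial_tv_0(z)+F(z,v_0(z)+r,\nabla v_0(z)+p).
$$
For a small constant $\theta>0$, let $h=1/\lceil1/(\theta H^2)\rceil$ and
$\Delta=h^2$. Let $\nabla_h$ and $L_h$ be the central difference gradient and the
discrete Laplacian. On the grid with steps $\Delta$ and $h$, define
$U(1,\cdot)=g-v_0(1,\cdot)$ and
$$
U(t,x)=U^+(x)+\Delta\Big(G\big(t,x,U^+(x),\nabla_hU^+(x)\big)
+\tfrac12\Lambda h\,L_hU^+(x)\Big),\qquad U^+=U(t+\Delta,\cdot).
$$
For small $\theta$ we have $\Lambda(h^2+Dh)\leq1$. The difference of two updates
is then a combination of the differences of their inputs, with nonnegative weights
of sum at most $1+\Lambda\Delta$. Lemma \ref{lem:taylor}(ii) gives
$|\partial^\beta\phi|\leq C\epsilon H^{-\ord\beta}$. Therefore $\phi$ satisfies
the recursion up to an error of
$$
C\Delta\,\epsilon\,(hH^{-2}+\Delta H^{-4})\leq C\theta\Delta\epsilon
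$$
per step. It follows that $|U-\phi|\leq\epsilon/8$ on the grid if $\theta$ is
small.

Choose $v_1\in B_1$ with $\|v_1-v_0\|_\infty\leq\epsilon$ and
$|v_1-v_0-U|\leq\epsilon/8$ on the grid. This is possible because $u$ qualifies.
Then $|u-v_1|\leq\epsilon/4$ on the grid. By Lemma \ref{lem:taylor}(ii), $u-v_1$
varies by at most $C\theta\epsilon\leq\epsilon/4$ within a mesh cell. We have thus
halved the error bound with at most $Ch^{-(D+2)}\leq C\epsilon^{-(2D+4)/s}$
evaluations. Start from $v_0=0$ and sum over the passes. None of the grids depends
on the answers, so the design is fixed.
\end{proof}

\section{Outlook}

Three questions remain open. The first is whether Theorem \ref{thm:main} holds for
Bellman equations with arbitrary compact control sets. The central cuts and the
soft minimum use only convexity, so the main obstacle is the bound on eliminating
samples. The second is whether the same exponent can be attained for the total
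running time. The third concerns games. The proof of Theorem \ref{thm:lower}(iii)
uses that an evaluation returns one value of the Hamiltonian. It gives no lower
bound when a sample reveals all coefficients of the game at the point $z$.

\end{document}
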